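\documentclass[nofootinbib]{revtex4-1}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}

\begin{document}

\title{Dipoles without design: pooling at orientation pinwheels produces spatial frequency dipoles and sharper tuning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Optical imaging of cat visual cortex shows a spatial frequency dipole at most orientation pinwheels, and narrower spatial frequency tuning near its center. These findings have been attributed to exhaustivity, parsimony and balanced detection in the neural map. We prove that both can arise without any of these principles. We consider identically tuned neurons, pooled by a point-spread function and read out by an idealization of the experimental protocol. For Gaussian blur, every pinwheel with a limiting angular profile and every nonzero spatial frequency gradient give the same measured map in the limit of small blur: a saturated electric dipole, located at the measured pinwheel. Its core shrinks with the blur, but its amplitude does not. For a large class of other kernels the same holds outside at most one line of gradients. For Gaussian tuning, the dipole spans two standard deviations of the tuning curve, and the tuning width at its center is multiplied by $0.68$. For symmetric pinwheels we also obtain sharp bounds and an exact solution at finite blur. No gain- and phase-invariant pixelwise readout of the orientation-modulated signal that is H\"older continuous with exponent above $1/3$ can remove the error. With the reported tuning width as only input, the theory gives a range of $2.11$ octaves and a central width of $1.69$ octaves, against measured values of $2.3\pm0.8$ and $1.83\pm0.20$. This does not show that neuronal dipoles are absent, and we derive tests that separate the two explanations.
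\end{abstract}

\maketitle

The early visual cortex of carnivores and primates represents several attributes of a stimulus on the same sheet of tissue. Preferred orientation (OR) winds around isolated points, the pinwheel centers~\cite{BG,Ohki}. How preferred spatial frequency (SF) is arranged around these points has long been debated. Some studies place SF extrema near pinwheels~\cite{Issa}, and two-photon recordings in the monkey show smooth SF maps that cross the OR map at right angles~\cite{Nauhaus}.

High-resolution imaging in the cat led Romagnoni, Ribot, Bennequin and Touboul to a different picture~\cite{RRBT,Ribot16}. At most pinwheels the measured SF map has a singularity of its own, well fitted by a saturated dipole potential $\cos\phi/r$. Iso-OR and iso-SF lines tend slightly to align there~\cite{Ribot13}, and SF tuning is markedly sharper. In~\cite{RRBT} the dipole is derived from two principles: every SF value occurs arbitrarily near the singularity (exhaustivity), and level sets have as few components as possible (parsimony). The sharpening is taken as evidence that the cortex balances its errors in OR and SF. The authors exclude an origin in the measurement, on the ground that limited resolution should broaden a tuning curve.

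The question behind that work is why these phenomena occur, and why exactly at pinwheels. We give an answer that involves no optimization. The protocol reads SF tuning from the part of the signal that is modulated by orientation. This is an average over nearby neurons with \emph{signed} weights, and at a pinwheel the weights sum to zero. The tuning curve shared by the neurons then cancels, and its derivative remains. We prove that this turns a regular SF map into the reported architecture: a co-localized dipole that is exhaustive and of redundancy two, with a saturated $\cos\phi/r$ profile and, for Gaussian tuning, a narrower tuning curve. A weak gradient gives the same amplitude as a strong one.

Several earlier works are close to ours. Blur is known to displace and annihilate pinwheels~\cite{Polimeni}, and vector averaging is known to confound tuning height with tuning width~\cite{Swindale}. Population models with separable tuning are standard~\cite{Baker}. The closest mathematical precedent is in optics: near a phase singularity of polychromatic light, the spectrum is shifted in opposite directions on opposite sides~\cite{Gbur}, in a universal pattern~\cite{Berry}. The same cancellation is at work here, although those papers study intensity and we study a signed projection. To our knowledge, none of the conclusions below has been established for cortical maps. The main mathematical difficulty is to avoid any genericity assumption on the shape of the pinwheel. We do so with an analogue of the Rad\'o--Kneser--Choquet theorem~\cite{Duren} for convolutions, which we deduce from the convexity theorem of Busemann and Ball~\cite{Busemann,Ball,Bobkov}.

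\section{Results}

\subsection{What is measured at a pixel}

We identify the cortex with $\C$ and write $y=y_1+iy_2=re^{i\phi}$. The neurons at $y$ prefer the orientation $\theta(y)$ and the log-frequency $s(y)$. We put $\psi=e^{2i\theta}$, multiplied by the strength of orientation selectivity if this varies. All neurons have the same SF tuning curve $G$, up to translation. A pixel $x$ pools them with a kernel $K_b(y)=b^{-2}K(y/b)$, so that its orientation-modulated response to the log-frequency $\nu$ is
\begin{equation}\label{eq:z}
z(x,\nu)=\int K_b(x-y)\,\psi(y)\,G(\nu-s(y))\,dy .
\end{equation}
Following the protocol of~\cite{RRBT} (see \emph{Material and Methods}), we define
\begin{equation}\label{eq:readout}
Z(x)=\int z(x,\nu)\,d\nu,\qquad \hat\theta(x)=\tfrac12\arg Z(x),\qquad T(x,\nu)=\re\frac{z(x,\nu)}{Z(x)} .
\end{equation}
The measured pinwheels are the zeros of $Z$, and $T(x,\cdot)$ is the measured tuning curve. The measured SF $\hat\nu(x)$ is any maximizer of $T(x,\cdot)$. The measured width $\hat w(x)$ is the length of the set where $T(x,\cdot)$ is at least half its maximum.

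Our main theorem makes four assumptions.
\begin{description}
\item[(A1) Pinwheel] $\psi$ is bounded and measurable, and $\psi(re^{i\phi})\to\psi_0(e^{i\phi})$ uniformly as $r\to0$, where $\psi_0$ is a homeomorphism of the unit circle. Both chiralities and any angular distortion are allowed.
\item[(A2) Regular SF map] $s$ is bounded and Lipschitz, and it is differentiable at $0$ with gradient $g\neq0$.
\item[(A3) Blur] $K$ is a positive $C^1$ probability density, $\int(1+|y|)(K+|\nabla K|)<\infty$, and $K^{-1/2}$ is convex. This includes all Gaussians and the heavy-tailed kernels proportional to $(1+|y|^2)^{-\beta}$, $\beta>3/2$.
\item[(A4) Tuning] $G$ is a positive Schwartz function of integral one, $G'$ vanishes only at $0$, and $G''^2-G'G'''>0$. This includes Gaussians and skewed curves such as $2\exp(2u-e^{2u})$.
\end{description}
Such a curve $G$ has two inflection points $u_-<0<u_+$, and $G'/G''$ is an increasing diffeomorphism of $(u_-,u_+)$ onto $\R$ (Lemma~\ref{lem:profile}). We denote its inverse by $\Psi$. The function
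\[
T_t=G-tG',\qquad t\in\R,
\]
peaks at $\Psi(t)$, and we denote its width at half height by $W(t)$. Note that $\Psi(t)\sim t$ near $0$, and that $\Psi$ saturates at $u_\pm$.

\subsection{Universality of the measured dipole}

The \emph{redundancy} of a map is the largest number of connected components of one of its level sets~\cite{RRBT}. We prove the following in Appendix~\ref{app:main}.

\begin{theorem}\label{thm:main}
Assume (A1)--(A4). If $K$ is Gaussian, let $g\neq0$ be arbitrary. Otherwise, let $g$ lie outside at most one line through the origin, determined by $K$ and $\psi_0$. Then there are a disc $\Omega$ centered at $0$, an invertible real-linear map $A$ of $\C$ and a number $m\in\C\setminus\{0\}$ such that the following hold as $b\to0$.
\begin{enumerate}
\item There is exactly one measured pinwheel $p_b$ in $\Omega$. It is a nondegenerate zero of $Z$, and $p_b=O(b)$.
\item Define the coordinate $\zeta$ by $x=p_b+b^2A\zeta$. For every $\eta>0$, uniformly over the points of $\Omega$ with $|\zeta|\geq\eta$,
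\begin{equation}\label{eq:main}
\hat\nu(x)=s(x)+\Psi\Big(\re\frac1\zeta\Big)+o(1),\qquad \hat w(x)=W\Big(\re\frac1\zeta\Big)+o(1).
\end{equation}
Moreover $e^{2i\hat\theta}\to m\zeta/|m\zeta|$ in $C^1$ on compact subsets of $\{\zeta\neq0\}$.
\item For every $N>1$ and all small $b$, there is a $C^1$ chart $\zeta_b=\zeta+o(1)$ from a topological annulus around $p_b$ onto $\{1/N\leq|\zeta_b|\leq N\}$ in which, exactly,
\[
\hat\nu=s(0)+\Psi\big(\re(1/\zeta_b)\big).
\]
On this annulus $\hat\nu$ has redundancy two and takes every value of $s(0)+[\Psi(-N),\Psi(N)]$.
\end{enumerate}
\end{theorem}

The limit is the pinwheel-dipole architecture of~\cite{RRBT}, on a range of scales that can be taken arbitrarily wide. It has the electric potential $\re(1/\zeta)$, the saturation, and an open interval of values, namely $s(0)+(u_-,u_+)$. None of these is present in the neural map $s$. The pinwheel, the kernel and the gradient affect only the position, size and linear distortion of the dipole. Its amplitude $u_+-u_-$ is a property of the tuning curve alone. In particular, the error of the measurement does not tend to zero uniformly as the resolution improves.

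For the standard Gaussian kernel and the symmetric pinwheel $\psi_0=e^{\pm i\phi}$, one has
\begin{equation}\label{eq:moment}
\re\frac1\zeta=b^2|g|\,\frac{\cos\phi}{r},
\end{equation}
with polar coordinates centered at $p_b$ and $\phi$ measured from $g$. The dipole points up the SF gradient for both chiralities. Nothing in the theorem is specific to SF: it applies to any attribute whose map and tuning satisfy (A2) and (A4).

\subsubsection{Sharpening of the tuning curve}

Let $c_-=0.3191\ldots$ and $c_+=1.9216\ldots$ be the positive solutions of $ce^{(1-c^2)/2}=1/2$.

\begin{corollary}\label{cor:gauss}
If $G$ is Gaussian with standard deviation $\sigma$, then $u_\pm=\pm\sigma$ and
\[
\Psi(t)=\frac{2t}{1+\sqrt{1+4t^2/\sigma^2}} .
\]
With $a=\Psi(t)$, the limiting tuning curve satisfies
\begin{equation}\label{eq:sharp}
\frac{T_t(a+v)}{T_t(a)}=\Big(1+\frac{av}{\sigma^2}\Big)e^{-av/\sigma^2}\;\frac{G(v)}{G(0)} .
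\end{equation}
The width $W$ is even and strictly decreasing in $|t|$, from $W(0)=2\sqrt{2\log2}\,\sigma$ to
\[
W(\infty)=(c_+-c_-)\sigma=0.6805\ldots\times W(0).
\]
\end{corollary}

Since $(1+q)e^{-q}<1$ for $q\neq0$, a limiting curve whose peak is displaced is narrower, at every height, than that of every neuron contributing to it. Sharpening can therefore be caused by the singularity.

\subsubsection{Robustness at finite blur}

For a symmetric pinwheel the effect can be bounded without taking any limit in $b$, and without any smoothness of $s$. We write $y^*=-\bar y$ for the mirror image of $y$. The next two results are proved in Appendix~\ref{app:finite}.

\begin{theorem}\label{thm:finite}
Let $\psi=e^{i\phi}$, let $G$ be Gaussian with standard deviation $\sigma$, let $K_b$ be any continuous radially non-increasing probability density, and let $s$ be bounded and measurable. Let $\nu_+$ and $\nu_-$ be any accumulation values of $\hat\nu(x)$ as $x\to0$ along the positive and the negative real axis.
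\begin{enumerate}
\item Suppose that, for some constant $s_0$, we have $s\geq s_0$ for $y_1>0$ and $s\leq s_0$ for $y_1<0$, with $s\neq s_0$ on a set of positive $K_b$-measure. Then
\[
\nu_+-\nu_-\geq2\sigma ,
\]
and the constant $2$ is optimal.
\item Suppose that $s(y)\geq s(y^*)$ for $y_1>0$, strictly on a set of positive $K_b$-measure, and that $s$ has oscillation $D<2\sigma$ on the support of $K_b$. Put $\kappa=1-D^2/4\sigma^2$. Then
\[
2\sqrt\kappa\,\sigma\leq\nu_+-\nu_-\leq2\sigma/\kappa ,
\]
and the limit of $\hat w$ on each side is at most $(c_+-\sqrt\kappa\,c_-)\sigma/\kappa$. For $D\leq\sigma$ this is less than $2.2\,\sigma$, whereas each neuron has width $2.35\,\sigma$.
\end{enumerate}
\end{theorem}

The first part covers a ramp, a border between low- and high-SF domains, and a true saturated dipole. All three are measured with a jump of at least $2\sigma$, however small their own range. The second part covers a radial SF profile of small oscillation whose peak misses the pinwheel by any nonzero distance.

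When orientation selectivity vanishes linearly at the center, there is an exact solution.

\begin{proposition}\label{pro:exact}
Let $\psi(y)=y$ and $s(y)=gy_1$ with $g>0$. Let $K$ be the standard Gaussian and $G$ the Gaussian of standard deviation $\sigma$. Put $\Sigma^2=\sigma^2+b^2g^2$, and let $\Psi_\Sigma,W_\Sigma$ be the functions of Corollary~\ref{cor:gauss} for the standard deviation $\Sigma$. Then for every $b>0$ and $x=re^{i\phi}\neq0$,
\begin{equation}\label{eq:exact}
\hat\theta=\frac\phi2,\qquad \hat\nu=gx_1+\Psi_\Sigma\Big(b^2g\frac{\cos\phi}{r}\Big),\qquad \hat w=W_\Sigma\Big(b^2g\frac{\cos\phi}{r}\Big).
\end{equation}
\begin{enumerate}
\item If $bg<\sigma$, then on every sufficiently small punctured disc centered at $0$ the map $\hat\nu$ has smooth level curves, range $(-\Sigma,\Sigma)$ and redundancy two. Each level set is one loop through the center or two arcs from the center to the boundary.
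\item On every circle centered at $0$, the acute angle between iso-OR and iso-SF lines is stochastically smaller than a uniform angle.
\item The median of $\hat w$ over the disc of radius $R$ centered at $0$ is $W_\Sigma(b^2g/R)$.
\end{enumerate}
\end{proposition}

Thus a linear ramp can be measured as a map that is exhaustive and parsimonious at all small scales, with a bias toward alignment.

\subsection{Beyond the model and beyond the protocol}

Co-localization does not depend on the model~\eqref{eq:z}. Let $z$ be any response field on a closed interval $I$ of log-frequencies. We only assume that $x\mapsto z(x,\cdot)$ is a $C^1$ map into the continuous functions on $I$, with norm $\sup(1+|\nu|)^3|f(\nu)|$. We apply the readout~\eqref{eq:readout} with integration over $I$. The results of this subsection are proved in Appendix~\ref{app:general}.

\begin{theorem}\label{thm:free}
Let $p$ be a nondegenerate zero of $Z$, and let $h=z(p,\cdot)$.
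\begin{enumerate}
\item If $h\not\equiv0$, then $\hat\nu$ has no limit at $p$, and $T$ takes negative values arbitrarily near $p$.
\item If $\int_I\nu h\,d\nu\neq0$, then the centroid $\int_I\nu\,T\,d\nu$ equals $\re(1/w)$ in a $C^1$ chart $w$ centered at $p$.
\item If the values of $h$ do not lie on a line through $0$, then no choice of $\hat\nu$ is continuous on any sufficiently small circle around $p$.
\end{enumerate}
\end{theorem}

A pinwheel imposes the single condition $\int h=0$. For the measured SF map to be continuous there, the whole function $h$ must vanish. The third part shows that the innermost structure can include a fracture. This happens for some maps satisfying (A1)--(A4), so the inner radius in Theorem~\ref{thm:main}(3) cannot be removed in general.

One might hope to avoid the dipole by analyzing $z$ differently. We call \emph{readout} a real function $\mathcal E$ of the complex profile $z(x,\cdot)$ such that $\mathcal E(\lambda f)=\mathcal E(f)$ for all $\lambda\in\C\setminus\{0\}$. This says that the result depends neither on the gain of the pixel nor on the origin of orientations. We fix any continuous norm on the Schwartz space $\mathcal S$.

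\begin{theorem}\label{thm:readout}
Fix $\psi$, $K$ and $G$ satisfying (A1), (A3) and (A4), and let $\mathcal E$ be a readout.
\begin{enumerate}
\item If $\mathcal E$ is H\"older continuous near $G$ with exponent $\gamma>1/3$, there is a map $s$ satisfying (A2) for which $\sup_{x\in\Omega}|\mathcal E(z(x,\cdot))-s(x)|$ does not tend to $0$ as $b\to0$.
\item Suppose that $\mathcal E$ is continuous near $G$ and differentiable at $G$, that $\mathcal E(\bar f)=\mathcal E(f)$, and that $\mathcal E(G(\cdot-a))=a$ for small $a$. In the setting of Theorem~\ref{thm:main} with $s(0)=0$, the map $\mathcal E(z(x,\cdot))$ converges for large $|\zeta|$ to a function $\re(1/\zeta)+o(1/|\zeta|)$.
\end{enumerate}
\end{theorem}

All regular readouts of this kind therefore give the same dipole field outside the core.

\subsection{Comparison with the cat data}

The median width over the whole map is $2.48$ octaves~\cite{Ribot13,RRBT}. Taking it as the width far from pinwheels gives $\Sigma=1.053$ octaves in~\eqref{eq:exact}. The first two entries of Table~\ref{tab} then follow with no adjustable parameter.

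The third entry also depends on the core length $\ell=b^2g/\Sigma$, but only weakly. We let $\ell$ range from $50$ to $150\,\mu$m, which brackets the distance of about $100\,\mu$m at which the width is reported to drop. For illustration, $b=120\,\mu$m and $g=5$ octaves/mm give $\ell\approx68\,\mu$m.

\begin{table}[h]
\begin{tabular}{|l|c|c|}
\hline
 & Linear ramp, Eq.~\eqref{eq:exact} & Reported in~\cite{RRBT}\\
\hline
SF range at the center & $2.11$ & $2.3\pm0.8$\\
Limiting width at the center & $1.69$ & --\\
Median width within $25\,\mu$m & $1.76$ to $1.90$ & $1.83\pm0.20$ (A17), $1.83\pm0.24$ (A18)\\
Angles between level lines & biased toward alignment & biased toward alignment\\
\hline
\end{tabular}
\caption{Values obtained from a neural map with no SF singularity and no variation in tuning width. Ranges and widths are in octaves.}\label{tab}
\end{table}

\section{Discussion}

A dipole at a pinwheel, its saturation and a local sharpening of tuning looked like separate properties, each calling for a functional explanation. In the model studied here they are all consequences of one formula, $T\approx G-\re(1/\zeta)\,G'$. This does not contradict the topological classification in~\cite{RRBT}, which describes maps assumed to be exhaustive and parsimonious. It shows that a measured map can have both properties when the neural map has neither. It also shows that the argument excluding a measurement origin for the sharpening fails for signed averages.

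We have not reanalyzed the recordings, and we do not claim that cat neurons lack a dipolar organization. Our model leaves out noise, preprocessing and curve fitting. Within it, three tests distinguish an induced dipole from a neuronal one (Appendix~\ref{app:tests}).

First, the response averaged over all orientations is a positive average. Its peak converges uniformly to a Lipschitz map $s$, and for Gaussian tuning it is never narrower than a single neuron's curve. An induced dipole and its sharpening must disappear from this signal.

Second, the curves before rectification should develop a negative lobe near the center. For Gaussian tuning their shape should be tied to the displacement of their peak by~\eqref{eq:sharp}.

Third, the blur can be increased at will by smoothing the raw images. For a symmetric pinwheel, Gaussian blur and tuning, and the map $s=gy_1+d\,\re(1/y)$, which contains a true dipole of moment $d$, the measured centroid is
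\begin{equation}\label{eq:test}
(d+gb^2)\,\frac{\cos\phi}{r}+O(1)\qquad(r\to0).
\end{equation}
The neuronal moment is unchanged by blur, while the induced moment is proportional to $b^2$. If the optical blur is known, extrapolation to $b=0$ recovers $d$.

The same caution applies to other attributes. A singularity found at pinwheels in a map read from the orientation-modulated signal is what Theorem~\ref{thm:free} leads one to expect. It becomes evidence of an organizing principle only after controls of this kind.

\section{Material and Methods}

\subsection{From the protocol to the readout}

Let $R(x,\theta,\nu)$ be the response of a pixel to a grating, and put $z=\frac2\pi\int_0^\pi R\,e^{2i\theta}d\theta$. In~\cite[Appendix B]{RRBT}, the preferred OR is the phase of this harmonic for all SFs taken together, which is $\hat\theta$. At each SF, a cosine with that fixed phase is then fitted by least squares. Its amplitude is $\re(ze^{-2i\hat\theta})=|Z|\,T$. Negative amplitudes are set to zero, and the peak and width are read from a fitted curve.

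Neither the factor $|Z|$ nor the rectification changes the peak or the width. We replace the thirty log-spaced frequencies by a continuum, and we read the peak and width from the curve itself. If the neurons at $y$ respond as $H(\theta-\theta(y))G(\nu-s(y))$, where $H$ is even with a positive coefficient on $\cos2\theta$, linear pooling gives~\eqref{eq:z} up to a constant factor.

\subsection{Numerical values}

We have $W_\Sigma(t)=\Sigma W_1(t/\Sigma)$, where $W_1(t)$ is the width of $(1+tu)e^{-u^2/2}$. Solving for the half-height points gives $W_1(0)=2.355$, $W_1(2)=1.801$, $W_1(6)=1.671$ and $W_1(\infty)=1.603$. The third line of Table~\ref{tab} is $\Sigma W_1(\ell/25\,\mu\mathrm m)$. No proof relies on simulation.

\appendix

\section{Proof of the universality of the dipole}\label{app:main}

We first describe the curves $T_t$. We then show that blurring a pinwheel produces exactly one zero, which is nondegenerate, and we compute the dipole moment there. The theorem follows by rescaling around that zero.

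\subsection{The limiting tuning curves}

\begin{lemma}\label{lem:profile}
Under (A4), $G''$ has exactly two zeros $u_-<0<u_+$, and $G'/G''$ is an increasing diffeomorphism of $(u_-,u_+)$ onto $\R$. The function $T_t$ has a unique global maximum, at $\Psi(t)$, and this maximum is nondegenerate. If continuous functions converge uniformly to $T_t$, their maximizers converge to $\Psi(t)$ and their widths converge to $W(t)$.
\end{lemma}

\emph{Proof:} By (A4), $G''(0)<0$, and $G''/G'$ is strictly decreasing on each open half-line. Since $G'$ vanishes at $0$ and at infinity, $G''$ has a zero on each half-line, and by monotonicity only one. Between these zeros $G''<0$. There $G'/G''$ has derivative $(G''^2-G'G''')/G''^2>0$, and it tends to $\pm\infty$ at $u_\pm$.

The case $t=0$ of the second claim is clear. For $t\neq0$, the critical points of $T_t$ solve $G''/G'=1/t$, so there are at most two. One is $\Psi(t)$, where $T_t''=(G''^2-G'G''')/G''<0$. A second local maximum would force a third critical point. Since $T_t$ has integral one and vanishes at infinity, it has a positive global maximum, which must be at $\Psi(t)$.

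Convergence of maximizers follows from uniqueness. The half-height sets of the approximating functions eventually lie in a fixed compact set, and $T_t$ takes each value finitely many times. Dominated convergence then gives convergence of the widths. \qed

\emph{Proof of Corollary~\ref{cor:gauss}:} Here $T_t(u)=(1+tu/\sigma^2)G(u)$. Its peak $a\in(-\sigma,\sigma)$ solves $t=a(1+ta/\sigma^2)$, which gives both $\Psi$ and~\eqref{eq:sharp}. The function $(1+q)e^{-q}$ increases for $q<0$ and decreases for $q>0$. Hence, for $a\geq0$ and $v\neq0$, the right side of~\eqref{eq:sharp} strictly decreases with $a$. So does the width, and evenness follows by reflection. At $a=\sigma$ the right side is $ce^{(1-c^2)/2}$ with $c=1+v/\sigma$. \qed

\subsection{Blurring a pinwheel}

We extend $\psi_0$ to the punctured plane as a function of the angle alone, and put $Z_0=K*\psi_0$. The next lemma is a case of the Busemann--Ball theorem~\cite{Busemann,Ball,Bobkov}. We include its proof, which follows Busemann's method.

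\begin{lemma}\label{lem:convex}
Fix $X\in\C$ and put $L(v)=\int_0^\infty K(X-rv)\,dr$ for $v\neq0$. Under (A3), the curve $\Gamma(\phi)=L(e^{i\phi})e^{i\phi}$ bounds a convex body containing $0$ in its interior.
\end{lemma}

\emph{Proof:} The sublevel sets of $K^{-1/2}$ are convex and have finite area, so $K^{-1/2}$ grows at least linearly. Thus $L$ is finite, positive and continuous. The function $1/L$ is positively homogeneous of degree one, and $\Gamma$ is its unit level set. It suffices to prove subadditivity for independent vectors $v,w$.

Write $f(y)=K(X-y)$. For $\tau\in(0,1)$ define $r(\tau)$ and $q(\tau)$ by
\[
\int_0^{r}f(\xi v)\,d\xi=\tau L(v),\qquad \int_0^{q}f(\xi w)\,d\xi=\tau L(w).
\]
Then $r'=L(v)/f(rv)$ and $q'=L(w)/f(qw)$. Put $k=rq/(r+q)$ and $\lambda=q/(r+q)$. The function $k$ increases from $0$ to $\infty$, and
\[
k\,(v+w)=\lambda\,rv+(1-\lambda)\,qw,\qquad k'=\lambda^2r'+(1-\lambda)^2q' .
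\]
Convexity of $f^{-1/2}$ and the Cauchy--Schwarz inequality give
\[
\frac1{f(k(v+w))}\leq\Big(\lambda\sqrt{\frac{r'}{L(v)}}+(1-\lambda)\sqrt{\frac{q'}{L(w)}}\Big)^2\leq k'\Big(\frac1{L(v)}+\frac1{L(w)}\Big).
\]
Since $L(v+w)=\int_0^1f(k(v+w))\,k'\,d\tau$, we obtain $1/L(v+w)\leq1/L(v)+1/L(w)$. \qed

\begin{proposition}\label{pro:RKC}
Under (A1) and (A3), the Jacobian of $Z_0$ vanishes nowhere, and $Z_0$ has exactly one zero $P$.
\end{proposition}

\emph{Proof:} Suppose that $DZ_0(X)$ is singular. Then for some unit complex number $\omega$, the function $F=\re(\bar\omega\psi_0)$ satisfies $\nabla(K*F)(X)=0$. Since $\psi_0$ is a homeomorphism, $F$ is strictly increasing on one arc $J_+$ of the circle and strictly decreasing on the complementary arc $J_-$.

In polar coordinates, the distributional gradient of $F$ is the measure $ie^{i\phi}\,dF(\phi)\,dr$. Therefore
\[
0=\nabla(K*F)(X)=i\int\Gamma(\phi)\,dF(\phi).
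\]
Also $\int dF=0$. Hence $\int\Lambda(\Gamma(\phi))\,dF(\phi)=0$ for every affine function $\Lambda$ on the plane.

Choose $\Lambda\not\equiv0$ vanishing on the line through the two endpoints of $\Gamma(J_+)$. By Lemma~\ref{lem:convex}, we can choose its sign so that $\Lambda\geq0$ on $\Gamma(J_+)$ and $\Lambda\leq0$ on $\Gamma(J_-)$. The function $\Lambda\circ\Gamma$ is continuous and not identically zero, and $|dF|$ has full support. The integral is therefore positive, a contradiction.

By dominated convergence, $Z_0(X)-\psi_0(X)\to0$ uniformly as $|X|\to\infty$. So $Z_0$ has winding number $\pm1$ on large circles. Its zeros are nondegenerate and all have the same index, so there is exactly one. \qed

\begin{lemma}\label{lem:moment}
Let $m(g)=\int K(P-y)\,\psi_0(y)\,(g\cdot y)\,dy$. The real-linear map $g\mapsto m(g)$ is not zero. If $K$ is Gaussian with covariance $C$, then $m(g)=DZ_0(P)\,Cg$, and the map is invertible.
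\end{lemma}

\emph{Proof:} Write $\psi_0=e^{i\chi(\phi)}$ with $\chi$ continuous and strictly monotone. The increments of $\chi$ over $[0,\pi]$ and $[\pi,2\pi]$ add up to $\pm2\pi$. By continuity, the increment over some interval $[\phi_1,\phi_1+\pi]$ equals $\pm\pi$. Then $\im(e^{-i\chi(\phi_1)}\psi_0)$ has opposite signs on the two sides of the line $\R e^{i\phi_1}$. For $g$ normal to this line, its product with $g\cdot y$ has constant sign, so $m(g)\neq0$.

For a Gaussian, $Cg\cdot\nabla K(P-y)=(g\cdot y+\mathrm{const})\,K(P-y)$. This is the identity behind Tweedie's formula~\cite{Efron}. Integrate it against $\psi_0$, and use $Z_0(P)=0$ and Proposition~\ref{pro:RKC}. \qed

The exceptional line in Theorem~\ref{thm:main} is the kernel of this map, when that kernel is nontrivial. From now on $m=m(g)\neq0$, and
\[
A\zeta=DZ_0(P)^{-1}(m\zeta).
\]
For the standard Gaussian and $\psi_0=e^{i\phi}$, symmetry gives $P=0$ and makes $DZ_0(0)$ a multiple of the identity, so $A\zeta=g\zeta$. For the opposite chirality $A\zeta=g\bar\zeta$. This proves~\eqref{eq:moment}.

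\subsection{The scaling limit}

Put $X=x/b$, $\psi_b(y)=\psi(by)$ and $s_b(y)=(s(by)-s(0))/b$. Then $Z(x)=Z_b(X)$ with $Z_b=K*\psi_b$, and
\begin{gather*}
z(x,s(0)+u)=Z_b(X)\,G(u)-b\,Q_b(X,u),\\
Q_b(X,u)=\int K(X-y)\,\psi_b(y)\,\frac{G(u)-G(u-bs_b(y))}{b}\,dy .
\end{gather*}
For each $y\neq0$ we have $\psi_b(y)\to\psi_0(y)$, and the difference quotient converges in $\mathcal S$ to $(g\cdot y)G'$. Each of its Schwartz seminorms is bounded by a constant times $|y|$, because $s$ is bounded and Lipschitz.

As $X$ ranges over a compact set, the functions $(1+|y|)K(X-y)$ and $(1+|y|)\nabla K(X-y)$ range over compact subsets of $L^1$. Dominated convergence therefore gives, in $C^1$ on compact sets of $X$,
\begin{equation}\label{eq:conv}
Z_b\to Z_0,\qquad Q_b(X,\cdot)\to\Big(\int K(X-y)\,\psi_0(y)\,(g\cdot y)\,dy\Big)G'\quad\text{in }\mathcal S .
\end{equation}

\emph{Proof of Theorem~\ref{thm:main}(1):} Choose $R>|P|$ such that $|Z_0|\geq1/2$ for $|X|\geq R$. Choose $r_0$ such that $|\psi-\psi_0|\leq1/8$ for $0<|y|\leq2r_0$, and let $\Omega$ be the disc of radius $r_0$. For small $b$ we have $|Z(x)-Z_0(x/b)|\leq1/4$ on $\Omega$. Hence $|Z(x)|\geq1/4$ for $x\in\Omega$ with $|x|\geq Rb$.

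On $|X|\leq R$, Proposition~\ref{pro:RKC} and~\eqref{eq:conv} show that $Z_b$ has a unique zero $P_b$. This zero is nondegenerate, $P_b\to P$, and $|Z_b(X)|\geq c|X-P_b|$ with $c>0$ independent of $b$. Put $p_b=bP_b$. We also record that, after decreasing $c$,
\begin{equation}\label{eq:lower}
|Z(x)|\geq c\min(1,b|\zeta|)\qquad(x\in\Omega).
\end{equation}
\qed

\emph{Proof of Theorem~\ref{thm:main}(2):} Substitute $X=P_b+bA\zeta$ in~\eqref{eq:conv}. In $C^1$ on compact sets of $\zeta$, we get $Z_b(X)/b\to m\zeta$ and $Q_b(X,\cdot)\to mG'$. The first limit gives the claim on $\hat\theta$. Together they give
\begin{equation}\label{eq:limit}
\frac{z(x,s(0)+\cdot)}{Z(x)}\longrightarrow G-\frac{G'}{\zeta}
\end{equation}
in $C^1$ on compact subsets of $\{\zeta\neq0\}$, with values in $\mathcal S$.

Put $t=\re(1/\zeta)$. We claim that $\sup_u|T(x,s(x)+u)-T_t(u)|\to0$ uniformly over the points of $\Omega$ with $|\zeta|\geq\eta$. For $\eta\leq|\zeta|\leq N$ this follows from~\eqref{eq:limit}, since $s(x)\to s(0)$. For $|\zeta|\geq N$, the Lipschitz bound on $s$ and the first moment of $K$ give
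\[
|z(x,s(x)+u)-Z(x)G(u)|\leq Cb .
\]
By~\eqref{eq:lower}, $|T(x,s(x)+u)-G(u)|\leq C(b+1/N)$, while $|T_t-G|\leq C/N$. Letting $b\to0$ and then $N\to\infty$ proves the claim. The parameter $t$ stays in the compact interval $[-1/\eta,1/\eta]$, so Lemma~\ref{lem:profile}, applied along subsequences, gives~\eqref{eq:main}. \qed

\emph{Proof of Theorem~\ref{thm:main}(3):} Work on the annulus $1/(3N)\leq|\zeta|\leq3N$. The convergence~\eqref{eq:limit} includes all derivatives in $u$ and their first derivatives in $\zeta$. The limiting maximum is unique and nondegenerate. By the implicit function theorem, $\hat\nu$ is unique and $C^1$ for small $b$, and $\hat\nu-s(0)\to\Psi(\re(1/\zeta))$ in $C^1$. Define $\zeta_b$ by
\[
\frac1{\zeta_b}=\Psi^{-1}\big(\hat\nu-s(0)\big)+i\,\im\frac1\zeta .
\]
Then $\zeta_b\to\zeta$ in $C^1$. For small $b$ it is therefore an embedding of $\{1/(2N)\leq|\zeta|\leq2N\}$, and its image contains $\{1/N\leq|\zeta_b|\leq N\}$. The normal form holds by construction. In the coordinate $1/\zeta_b$ the level sets are the intersections of vertical lines with a round annulus. They have at most two components, and the line through the origin gives two. \qed

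\section{Finite blur}\label{app:finite}

\emph{Proof of Theorem~\ref{thm:finite}:} Take $\sigma=1$. For real $x>0$, symmetry makes $Z(x)$ real, with $Z(-x)=-Z(x)$, and
\[
Z(x)=\int_{y_1>0}\big(K_b(x-y)-K_b(x-y^*)\big)\cos\phi\,dy>0 .
\]
As $x\to0^\pm$, the function $|Z|\,T=\pm\re z$ thus converges uniformly to $\pm h$, where
\[
h(\nu)=\int K_b(y)\cos\phi\;G(\nu-s(y))\,dy,\qquad\int h=0 .
\]
In both cases below, $h$ is analytic and not identically zero. So $\nu_+$ maximizes $h$, $\nu_-$ minimizes it, and the widths converge to those of $\pm h$.

(1) Take $s_0=0$. Then $h=GH$ with $H(\nu)=\int K_b\cos\phi\;e^{\nu s-s^2/2}\,dy$. Since $s\cos\phi\geq0$, the derivative $H'$ is the Laplace transform of a nonzero positive measure. It is therefore positive and log-convex. So $H$ has a single zero $\nu_0$, and both $p=\nu_+-\nu_0$ and $q=\nu_0-\nu_-$ are positive.

At a critical point of $h$ we have $H'/H=\nu$. Subtracting this equation at $\nu_-$ from the one at $\nu_+$ gives
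\[
p+q=\frac{H'(\nu_+)}{\int_{\nu_0}^{\nu_+}H'}+\frac{H'(\nu_-)}{\int_{\nu_-}^{\nu_0}H'} .
\]
Let $\lambda$ be the slope of the chord of $\log H'$ over $[\nu_-,\nu_+]$. On this interval,
\[
H'(\nu)\leq H'(\nu_+)e^{\lambda(\nu-\nu_+)}=H'(\nu_-)e^{\lambda(\nu-\nu_-)} .
\]
Hence, with the limiting interpretation when $\lambda=0$,
\[
p+q\geq\frac{\lambda}{1-e^{-\lambda p}}+\frac{\lambda}{e^{\lambda q}-1}
=\frac\lambda2\coth\frac{\lambda p}2+\frac\lambda2\coth\frac{\lambda q}2
\geq\frac1p+\frac1q\geq\frac4{p+q}.
\]
This gives $p+q\geq2$. Optimality follows from part (2), applied to $s=\varepsilon\tanh y_1$ with $\varepsilon\to0$.

(2) Pairing $y$ with $y^*$, we find
\[
h(\nu)=-\int_{y_1>0}K_b(y)\cos\phi\int_{s(y^*)}^{s(y)}G'(\nu-a)\,da\,dy .
\]
So $h=-f'$, where $f=G*\mu$ and $\mu$ is a nonzero positive measure carried by an interval of length $D$. Put $Y=-f'/f$. Then $1-Y'(\nu)$ is the variance of the probability measure proportional to $G(\nu-a)\mu(da)$, which is at most $D^2/4$. Thus $\kappa\leq Y'\leq1$, and $Y$ is a global coordinate.

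We have $h=Yf$ and $h'=f\,(Y'-Y^2)$. Hence $Y(\nu_+)\in[\sqrt\kappa,1]$ and $Y(\nu_-)\in[-1,-\sqrt\kappa]$, which gives the two bounds on $\nu_+-\nu_-$.

For $Y>0$ we have $d\log h/dY=1/Y-Y/Y'$, which lies between $1/Y-Y/\kappa$ and $1/Y-Y$. Integrating from $Y=1$ and from $Y=\sqrt\kappa$, we get
\[
\frac{h}{\max h}\leq Ye^{(1-Y^2)/2}\quad(Y\geq1),\qquad
\frac{h}{\max h}\leq\frac{Y}{\sqrt\kappa}\,e^{(1-Y^2/\kappa)/2}\quad(0<Y\leq\sqrt\kappa).
\]
The half-height set therefore lies in $\{\sqrt\kappa\,c_-\leq Y\leq c_+\}$, whose length in $\nu$ is at most $(c_+-\sqrt\kappa\,c_-)/\kappa$. This bound decreases with $\kappa$ and equals $2.193\ldots$ at $\kappa=3/4$. The argument for $-h$ is the same. \qed

\emph{Proof of Proposition~\ref{pro:exact}:} Let $G_\Sigma$ be the Gaussian density of standard deviation $\Sigma$, and put $u=\nu-gx_1$. Completing the square in~\eqref{eq:z} gives
\[
z(x,\nu)=G_\Sigma(u)\,\big(x+b^2gu/\Sigma^2\big),\qquad Z(x)=x .
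\]
So $T=G_\Sigma-tG_\Sigma'$ with $t=b^2g\cos\phi/r$, which proves~\eqref{eq:exact}.

(1) The map $\hat\nu$ is odd in $x_1$, and its zero set is the axis $x_1=0$. Consider the half-disc $x_1>0$, $|x|\leq R$. For fixed $x_1$, as $|x_2|$ increases from $0$ to the boundary, $\hat\nu$ decreases strictly from $E(x_1)$ to $B(x_1)$, where
\[
E(x_1)=gx_1+\Psi_\Sigma(b^2g/x_1),\qquad B(x_1)=gx_1+\Psi_\Sigma(b^2gx_1/R^2).
\]
The function $B$ increases from $0$ to $E(R)$. The function $E$ extends smoothly to $0$, with $E(0)=\Sigma$ and $E'(0)=g-\Sigma^2/(2b^2g)$. This derivative is negative exactly when $bg<\sigma$. So $E'<0$ on $[0,R]$ for small $R$, and the range on the half-disc is $(0,\Sigma)$.

The level $c\in(0,\Sigma)$ consists of two symmetric graphs over the set $\{B\leq c\leq E\}$, which is an interval $(0,x^c]$. Both graphs tend to the origin as $x_1\to0$. At $x^c$ they end on the boundary if $c<E(R)$, and otherwise they meet on the axis. The level curves are smooth because the gradient does not vanish: $\partial_2\hat\nu\neq0$ where $x_1x_2\neq0$, and $\partial_1\hat\nu\neq0$ on both axes.

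(2) Put $k=b^2g\,\Psi_\Sigma'(t)/r^2>0$. Then
\[
\partial_r\hat\nu=(g-k)\cos\phi,\qquad r^{-1}\partial_\phi\hat\nu=-(g+k)\sin\phi .
\]
The iso-OR lines are rays, so the acute angle $\beta$ between level lines satisfies
\[
\tan\beta=\frac{|g-k|}{g+k}\,|\cot\phi|<|\cot\phi|
\]
for almost every $\phi$. For uniform $\phi$, the angle $\arctan|\cot\phi|$ is uniform on $[0,\pi/2]$.

(3) The set $\{|\cos\phi|/r\geq1/R\}$ consists of two discs of diameter $R$, which fill half of the disc of radius $R$. The claim follows because $W_\Sigma$ is strictly decreasing in $|t|$. \qed

\section{General response fields and general readouts}\label{app:general}

\emph{Proof of Theorem~\ref{thm:free}:} (1) Choose a unit number $\omega$ with $\re(\bar\omega h)\not\equiv0$. This function has integral zero, so it has a positive maximum and a negative minimum, attained on disjoint compact sets. Since $Z$ is a local diffeomorphism, we can approach $p$ along two curves on which $Z/|Z|=\pm\omega$. Along them $|Z|\,T\to\pm\re(\bar\omega h)$ uniformly. So $T$ takes negative values, and $\hat\nu$ accumulates in those two disjoint sets.

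(2) The centroid is $\re(M/Z)$, where $M=\int_I\nu z\,d\nu$ is $C^1$ and $M(p)\neq0$. Take $w=Z/M$. Its differential $DZ(p)/M(p)$ is invertible.

(3) Now $\re(\bar\omega h)\not\equiv0$ for every unit $\omega$. By compactness, $\max_\nu\re(\bar\omega h)\geq c>0$ for all $\omega$. If $x\neq p$ and $\sup_\nu|z(x,\nu)-h(\nu)|<c/2$, every maximizer therefore satisfies
\[
\re\big(\overline{Z(x)}\,h(\hat\nu(x))\big)>0 .
\]
Suppose that $\hat\nu$ is continuous on a small circle. Then $h\circ\hat\nu$ does not vanish there and has the same winding number as $Z$, namely $\pm1$. But the image of the circle under $\hat\nu$ is an interval on which $h\neq0$, so this winding number is zero. This is a contradiction. \qed

For an example of case (3) within (A1)--(A4), take $\psi=e^{i\phi}$, the standard Gaussian kernel, Gaussian tuning, and $s=(1+\tanh y_2)\tanh y_1$. The measured pinwheel is at $0$. By parity, $\int\nu h=\int K_b\psi s$ is real and nonzero, while $\int\nu^2h=\int K_b\psi s^2$ is imaginary and nonzero, for every $b$.

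\emph{Proof of Theorem~\ref{thm:readout}:} (1) We use moment matching, as in lower bounds for mixture estimation~\cite{HK}. Let $s$ be as in Theorem~\ref{thm:main} with $s(0)=0$, and put
\[
f_\tau=G(\cdot-\tau)+\tau G'(\cdot-\tau).
\]
Fix a small $\tau\neq0$, and apply~\eqref{eq:limit} to the map $s+\tau$ at the pixel $\zeta=-1/\tau$. The normalized profile of this pixel tends to $f_\tau$, and the true value there tends to $\tau$. If the error tended to zero for all these maps, we would have $\mathcal E(f_\tau)=\tau$ for all small $\tau\neq0$. But in $\mathcal S$,
\[
f_\tau=G-\tfrac12\tau^2G''+O(|\tau|^3).
\]
So $2|\tau|=|\mathcal E(f_\tau)-\mathcal E(f_{-\tau})|\leq C|\tau|^{3\gamma}$, which is false for small $\tau$ when $\gamma>1/3$.

(2) By~\eqref{eq:limit}, the limit is $\mathcal E(G-G'/\zeta)$ for large $|\zeta|$. Exactness on translates gives $\mathcal E(G)=0$ and $d\mathcal E_G(-G')=1$. Invariance under conjugation gives $d\mathcal E_G(iG')=0$. The first-order expansion at $G$ is therefore $\re(1/\zeta)$. \qed

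\section{The controls}\label{app:tests}

The orientation-averaged response is proportional to $f(\nu)=\int K_b(x-y)G(\nu-s(y))\,dy$. If $s$ is Lipschitz, then $f=G(\cdot-s(x))+O(b)$ uniformly in $x$ and $\nu$, so its peak converges uniformly to $s(x)$. If $G$ is Gaussian, $\log f(\nu)+\nu^2/2\sigma^2$ is the logarithm of a Laplace transform of a positive measure, hence convex. Its tangent inequality at a maximizer $\nu^*$ of $f$ reads
\[
f(\nu^*+v)\geq f(\nu^*)\,e^{-v^2/2\sigma^2}.
\]
So $f$ is at least as wide as $G$.

For~\eqref{eq:test}, take $\psi=e^{i\phi}$ and the standard Gaussian kernel. The centroid is $\re(M/Z)$, where $M=K_b*(\psi s)$ is smooth. We have $Z(x)=\lambda x+O(|x|^2)$ with
\[
\lambda=\int K_b\,\partial_1\psi\,dy=\int K_b\,\frac{\sin^2\phi}{r}\,dy>0 .
\]
The ramp contributes $gb^2\lambda$ to $M(0)$, by the Gaussian identity in Lemma~\ref{lem:moment}. The dipole contributes $d\int K_b\cos^2\phi\,r^{-1}dy=d\lambda$. Hence $M/Z=(d+gb^2)/x+O(1)$.

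\end{document}
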